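# Consensus Optimization with Nearly Linear Communication When Hessians Admit Diagonally Dominant Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many bits $n$ agents must exchange to minimize a sum of private convex costs over a known convex body in $\mathbb R^p$. Suppose that, at every point, each local Hessian is within a spectral factor $\kappa$ of some symmetric diagonally dominant matrix. We prove that $\kappa p\cdot\mathrm{polylog}(\kappa npLR/\epsilon)$ expected bits per link suffice for accuracy $\epsilon$, where $R$ bounds the domain and $L$ bounds the size and variation of subgradients. The Hessians may be dense and arbitrarily ill-conditioned, and the approximating matrix may change arbitrarily from point to point. The result extends to nonsmooth costs and to preconditioners of bounded factor width. For polylogarithmic $\kappa$, the total communication is optimal up to polylogarithmic factors. The protocol is randomized, always correct, and uses unrestricted local computation. The key idea is a Gaussian comparison that turns pointwise preconditioners into global lower bounds which can be sampled with very short messages.

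## 1 Introduction

Many problems in learning, control and scientific computing ask a network of processors to agree on a vector that minimizes the sum of their local costs. When the dimension $p$ is large, communication is often the scarce resource. Announcing the answer already takes about $p$ numbers. It is natural to ask when the entire optimization can be done for roughly that price.

Two families of methods give general bounds. The first exchanges vectors and includes gradient methods and ADMM [3]. If all Hessians lie between $\gamma I$ and $\Gamma I$, accelerated variants need about $\sqrt{\Gamma/\gamma}\log(1/\epsilon)$ exchanges on a fixed network [4]. The second family uses cutting planes or transmits matrices [2, 5, 10]. It can avoid a polynomial dependence on conditioning, but it sends on the order of $p^2$ numbers or more.

Tutunov, Bou Ammar and Jadbabaie [1] sought the benefits of second-order information at low communication cost through symmetric diagonally dominant (SDD) linear systems. Their SDD matrices come from the network, and their guarantees still depend polynomially on $\Gamma/\gamma$. Their work suggests asking what SDD structure in the *costs* can achieve.

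For quadratic costs the answer is familiar. An SDD preconditioner can be sparsified [11], sent once, and used in an iterative solver. For general costs the preconditioner changes with the point, and sending a new one at every Newton step may be expensive. Relative smoothness [12] handles varying curvature, but it requires the preconditioners to be the Hessians of one reference function whose subproblems can be solved.

The closest bounds on bits concern explicitly sparse problems. Ghadiri et al. [6] use $\widetilde O(\sum_i p_i^2)$ bits on a shared blackboard when cost $i$ involves $p_i$ coordinates. Two-party protocols with $\widetilde O(p^{3/2})$ bits are known for linear programs with constant row sparsity [7] and for minimum-cost flow [7, 8]. Blikstad et al. [9] reach $\widetilde O(p)$ for bipartite matching and transshipment, where cutting planes have short descriptions.

**Contributions:** We show that the existence of a good preconditioner at each point is enough. Under Assumption 1 below, and with unrestricted local computation, we obtain:

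*i)* a protocol with $\widetilde O(\kappa p)$ expected bits per link when the local Hessians have SDD preconditioners of quality $\kappa$, with no need for sparsity, a sign pattern, strong convexity or continuity of the Hessians;

*ii)* the same result for preconditioners generated by any known family of polynomially many vectors, and a bound of $\widetilde O(\kappa k^2p)$ for preconditioners of factor width $k$;

*iii)* a bound nearly linear in the interface size for a class of nonlinear domain decomposition problems, whose reduced costs have dense Hessians.

The preconditioners are never computed or transmitted. Our bounds concern bits, and we make no claim of an improvement in rounds or running time.

## 2 SDD Matrices & Preconditioners

A symmetric matrix $S$ is SDD if $S_{jj}\ge\sum_{l\ne j}|S_{jl}|$ for all $j$. We allow off-diagonal entries of either sign. Such a matrix is a nonnegative combination of matrices $aa^{\mathsf T}$, where $a$ ranges over the $2p^2$ vectors

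$$\mathcal A_{\rm SDD}=\{\pm \mathbf e_j\}\cup\{(\pm\mathbf e_j\pm\mathbf e_l)/\sqrt2:\ j<l\}.$$

Our main theorem uses only the size of this family, so we work with an arbitrary one.

**Definition 1.** A *dictionary* is a nonempty finite set $\mathcal A=-\mathcal A$ of unit vectors in $\mathbb R^p$. For $\kappa\ge1$, let $\mathcal K(\mathcal A,\kappa)$ be the set of symmetric matrices $H$ such that

$$S\preceq H\preceq\kappa S\qquad\text{for some }S=\sum_{a\in\mathcal A}s_a\,aa^{\mathsf T},\quad s_a\ge0 .$$

We call $S$ a preconditioner of quality $\kappa$ for $H$.

The set $\mathcal K(\mathcal A,\kappa)$ is a closed convex cone. It enters the analysis through one inequality, proved by the classical interpolation behind the Slepian and Sudakov–Fernique theorems (see [13]).

**Lemma 1.** *Let $F\in C^2(\mathbb R^p)$ have bounded Hessians, all in $\mathcal K(\mathcal A,\kappa)$. Let $\xi,\xi'$ be centered Gaussian vectors with $\kappa\,\mathbb E\langle a,\xi'\rangle^2\le\mathbb E\langle a,\xi\rangle^2$ for all $a\in\mathcal A$. Then $\mathbb EF(\xi')\le\mathbb EF(\xi)$.*

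## 3 Distributed Global Consensus

A connected undirected network has $n$ agents and a fixed rooted spanning tree. Agent $i$ alone knows a convex function $f_i:\mathbb R^p\to\mathbb R$. All agents know a compact convex set $X$, with nonempty interior, contained in the Euclidean ball of radius $R$ about the origin. Given $0<\epsilon\le LR$, they must all output the same point $\hat x\in X$ with

$$f(\hat x)\le\min_{X}f+\epsilon,\qquad f=\sum_{i=1}^nf_i. \tag{1}$$

### 3.1 Communication Model

We use the usual model of communication complexity. Agents have private random coins and may compute anything from what they know. They send finite binary messages to their neighbors. Silence and timing convey no information.

**Assumption 1.** The agents know $n,\mathcal A,\kappa,L,R$, and each $f_i$ satisfies the following.

- Its subgradients at $0$ have norm at most $L$. For all $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$, we have $\|g-g'\|\le L(1+\|x-x'\|/R)$.
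- For every smooth compactly supported probability density $\chi$, all Hessians of $f_i*\chi$ lie in $\mathcal K(\mathcal A,\kappa)$.

The first condition covers Lipschitz functions, functions with Lipschitz gradients, and their sums. For $f_i\in C^2$, the second condition says exactly that $\nabla^2f_i(x)\in\mathcal K(\mathcal A,\kappa)$ for every $x\in\mathbb R^p$.

By rescaling, we take $L=R=1$ until the statement of Theorem 1. Put $\rho=\epsilon/(16n)$. Let $\chi$ be a product of rescaled copies of a fixed smooth one-dimensional density, supported in $[-\rho/\sqrt p,\rho/\sqrt p]^p$. Set $F_i=f_i*\chi$ and $F=\sum_iF_i$. Then

$$|F_i-f_i|\le4\rho\ \text{ and }\ \|\nabla F_i\|\le4\ \text{ on }X,\qquad \|\nabla F_i(x)-\nabla F_i(x')\|\le1+\|x-x'\|\ \text{ on }\mathbb R^p. \tag{2}$$

For a unit vector $v$ and $g\in\partial f_i(x)$, we have $\nabla^2F_i(x)v=\int(\nabla f_i(x-z)-g)\,\partial_v\chi(z)\,dz$ and $\int|\partial_v\chi|=O(p/\rho)$. Hence $\nabla^2F_i\preceq\Gamma_\rho I$ everywhere, where $\Gamma_\rho\ge1$ is a universal constant times $p/\rho$. Fix a minimizer $x^\star$ of $F$ on $X$ and write $F^\star=F(x^\star)$.

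### 3.2 Dual Problem

As in dual decomposition, a multiplier $\lambda_i$ determines a local point

$$u_i\in\arg\min_{x\in X}\big(F_i(x)-\langle\lambda_i,x\rangle\big).$$

We call $u_i$ the *anchor* of agent $i$. Let $\ell_i$ be the tangent affine function of $F_i$ at $u_i$, and let $D_i=F_i-\ell_i$. By convexity and (2),

$$D_i\ge0\ \text{ and }\ \|\nabla D_i(x)\|\le2+\|x\|\ \text{ on }\mathbb R^p,\qquad D_i\le4\ \text{ on }X. \tag{3}$$

Write $\ell=\sum_i\ell_i$ and $D=\sum_iD_i$. We measure the quality of the anchors by the gap

$$G=D(x^\star)=F^\star-\ell(x^\star)\ge0 .$$

**Local-to-Global Properties:** Let $\zeta=c\,\epsilon^2/(n^2\Gamma_\rho)$, where $c\le1$ is a small universal constant fixed in Appendix F. Define

$$\tau=\frac{\zeta}{100\sqrt{\kappa p}},\qquad b=\Big\lceil8\ln\frac{|\mathcal A|}{\tau}\Big\rceil,\qquad J=\Big\lceil\frac b\tau\Big\rceil,\qquad H_J=\sum_{j=1}^J\frac1j,$$

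$$s=2\sqrt{\ln(1/\tau)},\qquad \eta=\frac1{32\sqrt{\kappa b}\;sH_J\ln(\mathrm e/\tau)},\qquad W=\frac4\tau .$$

Thus $\eta$ is $\kappa^{-1/2}$ up to logarithmic factors.

The next lemma strengthens Jensen's inequality. It allows the mean to be moved by any vector that is small, along each dictionary direction, compared with the spread of the distribution. The displaced point may lie far outside the convex hull of the support. Razborov's bound on submodular complexity measures [14] is a discrete statement in a similar spirit.

**Lemma 2.** *Let $x$ be a random point of $X$ with mean $\bar x$. Let $\|d\|\le2$, and suppose that*

$$|\langle a,d\rangle|\le2\eta\,\mathbb E|\langle a,x-\bar x\rangle|+2\tau\qquad\text{for all }a\in\mathcal A .$$

*Then $D_i(\bar x+d)+D_i(\bar x-d)\le2\,\mathbb ED_i(x)+\zeta$.*

Its dual form supplies the lower bounds that the agents will sample.

**Lemma 3.** *For every $m\in X$ there are weights $w_a\ge0$ with $\sum_aw_a\le W$ such that, for all $x\in X$,*

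$$D_i(m)+\sum_{a\in\mathcal A}w_a\Big(\langle a,x-m\rangle+\eta\,|\langle a,x-m\rangle|\Big)\le2D_i(x)+\zeta. \tag{4}$$

The absolute values are the essential part of (4). Sending one random term of the sum introduces noise, and they provide the margin that pays for it.

## 4 Distributed Method for General Consensus

The agents maintain a common log-concave density on $X$ and update it with sampled terms of (4). This combines continuous exponential weights (see [15]) with sampled updates in the manner of [16]. The dense gradient of $\ell$ is sent only once per phase, as in variance reduction [17].

Set $\eta'=\eta/4$ and $\sigma_0=\zeta/(nW)$. Let $\beta=c_0\eta'$, where $c_0<1$ is a universal constant fixed in Appendix D. Put

$$\theta=\frac{\beta\eta'}4,\qquad B=\frac{100\,n^2W^2}{\sigma_0\beta^2}.$$

**Algorithm 1: One phase, with anchors $u_i$ and total weight $A>0$**

1. Set $N=\lceil B(1+A)^2/\theta\rceil$, $\alpha=A/N$ and $\Phi_0=0$. Sum rounded gradients along the tree to obtain a common vector $\hat g$ with $\|\hat g-\nabla\ell\|\le\zeta$.

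2. For $t=0,\dots,N-1$:

   - Let $\mu_t$ be the probability density on $X$ proportional to $\mathrm e^{-\Phi_t}$, and let $m_t$ be its mean. For $a\in\mathcal A$, define
   $$\sigma_{t,a}=\mathbb E_{\mu_t}|\langle a,x-m_t\rangle|+\sigma_0,$$
   $$\varphi_{t,a}(x)=\frac\beta{\sigma_{t,a}}\Big(\langle a,x-m_t\rangle+\eta'|\langle a,x-m_t\rangle|+\eta'\sigma_0\Big).$$
   - Agent $i$ takes weights $w_{i,t,a}$ from Lemma 3 at $m_t$. Independently of the others, it announces at most one dictionary vector, choosing $a$ with probability $\alpha w_{i,t,a}\sigma_{t,a}/\beta$.
   - Counting announcements with multiplicity, all agents set
   $$\Phi_{t+1}(x)=\Phi_t(x)+\alpha\langle\hat g,x-m_t\rangle+\sum_{a\text{ announced}}\varphi_{t,a}(x).$$

3. Return $\hat x=\frac1N\sum_tm_t$. Agent $i$ takes as its new anchor the local point determined by
$$\lambda_i=\nabla F_i(u_i)+\frac1{2N}\sum_{t,a}w_{i,t,a}\,a .$$

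Since $\sigma_{t,a}\le3$ and $B\alpha\le\theta\le1$, the announcement probabilities of all agents sum to at most $3\alpha nW/\beta\le1$. Ties in local choices are broken by fixed rules. Every variable in the algorithm therefore takes finitely many values.

**Skipping Silent Steps:** Most steps contain no announcement and need no communication. Each agent draws its coins for all $N$ steps in advance. It then finds the next step at which it would announce, assuming that nobody announces earlier.

The minimum of these indices is computed along the tree and broadcast. The announcements of that step are broadcast, and the procedure repeats with the same coins. This reproduces Algorithm 1 exactly. If the phase has $T$ announcements, Step 2 costs

$$O\big((T+1)(\log N+\log|\mathcal A|)\big)\quad\text{bits per tree link.} \tag{5}$$

The next lemma relates the number of announcements to the final potential at the optimum.

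**Lemma 4.** *Let $P=2+p\ln(10nA+4nN/\sigma_0)$. Then $\mathbb E\,\Phi_N(x^\star)\ge\theta\,\mathbb ET-P$.*

## 5 Convergence Guarantees

We first show that a phase contracts the gap by a constant factor, up to an error controlled by $A$.

**Lemma 5.** *Suppose a phase starts with gap $G$ and ends with gap $G^+$. Let $r=P/A+(n+3)\zeta$. Then*

$$\mathbb EG^+\le\tfrac23(G+r),\qquad \mathbb EF(\hat x)-F^\star\le G+r,\qquad \mathbb ET\le\frac{A(G+r)}\theta .$$

The full protocol starts from arbitrary anchors in $X$ and runs $K=\lceil\log_{4/3}(1/\zeta)\rceil$ phases with geometrically increasing weights. It then checks the duality gap $F(\hat x)-\min_X\ell$ and restarts if this is too large. To state the result in the original units, put

$$\Lambda_0=\ln(8\kappa npLR/\epsilon),\qquad h=\Lambda_0+\ln|\mathcal A|,\qquad\Lambda=\Lambda_0+\ln h .$$

**Theorem 1.** *Under Assumption 1, there is a private-coin protocol that terminates with probability one and whose output always satisfies (1). It uses only the links of the spanning tree, and the expected number of bits on each is*

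$$O\big(\kappa\,p\,h^2\Lambda^7\big).$$

*In particular, for SDD preconditioners of quality $\kappa$, the expected number of bits per link is $O(\kappa\,p\,\Lambda_0^9)$.*

## 6 Applications

### 6.1 Bounded Factor Width

A matrix has *factor width* at most $k$ if it is a sum of matrices $vv^{\mathsf T}$ in which each $v$ has at most $k$ nonzero entries [18]. Every symmetric diagonal rescaling of an SDD matrix has factor width at most two. These classes have no finite dictionary, but a net suffices.

**Corollary 1.** *Suppose Assumption 1 holds with preconditioners of factor width at most $k$ in place of those generated by $\mathcal A$. Then (1) can be solved with $O(\kappa k^2p\,\Lambda_0^9)$ expected bits per link.*

The Hessian condition is preserved under addition, with the larger of the two values of $\kappa$. A cost may therefore contain a dense term whose Hessian at each point has condition number at most $\kappa$ after some diagonal rescaling. It may also contain any number of convex terms on at most $k$ coordinates each, such as total variation or overlapping group penalties. The number and stiffness of these terms enter only through $\log L$.

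### 6.2 Private Interior Variables

In domain decomposition, the shared vector $x$ describes an interface. Agent $i$ also has interior variables $y_i$, of any dimension, and its cost is $f_i(x)=\min_{y_i}g_i(x,y_i)$. This elimination generally destroys sparsity, but it preserves our hypothesis.

**Corollary 2.** *Let each $g_i$ be $C^2$ and convex, with $\nabla^2g_i\preceq\Gamma I$ and $\nabla^2_{yy}g_i\succ0$, and let the minimum over $y_i$ be attained for every $x$. Suppose every Hessian of $g_i$ has an SDD preconditioner of quality $\kappa$. Given $L\ge\max(\Gamma R,\max_i\|\nabla f_i(0)\|)$, problem (1) can be solved with $O(\kappa p\,\Lambda_0^9)$ expected bits per link, where $p$ counts only the interface variables.*

For example, consider piecewise linear elements on a shape-regular simplicial mesh in fixed spatial dimension. Take the energy

$$\sum_{E}c_E\,|E|\,\big(\delta^2+\|\nabla u|_E\|^2\big)^{q/2}+\text{a linear term},\qquad 1<q\le2,\quad c_E,\delta>0 .$$

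Assume each interior component meets the interface or a Dirichlet boundary.

The Hessian of each integrand has condition number at most $1/(q-1)$. Also, $\|\nabla v|_E\|^2$ is comparable to $\operatorname{diam}(E)^{-2}\sum_{j,l\in E}(v_j-v_l)^2$. Each element Hessian is thus within a factor $O(1/(q-1))$ of a graph Laplacian, as in the linear case [19]. Corollary 2 applies with $\kappa=O(1/(q-1))$. The coefficients $c_E$, the mesh size and $\delta$ enter only through logarithms.

### 6.3 Communication Lower Bound

The packing argument of [2] shows that Theorem 1 is nearly tight for SDD preconditioners of polylogarithmic quality. Let $n\ge2$, let $X$ be the unit ball, and let $\epsilon\le1/100$. Choose $v$ uniformly from a $3\sqrt\epsilon$-separated subset of $X$ of size at least $(3\sqrt\epsilon)^{-p}$.

Give agent 1 the cost $\frac12\|x-v\|^2$ and give the others zero. Assumption 1 holds with $\kappa=L=R=1$. A correct output lies within $\sqrt{2\epsilon}$ of $v$ and so determines $v$. Every other agent must therefore receive $\Omega(p\log(1/\epsilon))$ bits in expectation. The total is $\Omega(np\log(1/\epsilon))$, while Theorem 1 gives $O(\kappa np\Lambda_0^9)$.

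## 7 Conclusions & Future Work

We showed that pointwise SDD preconditioners of polylogarithmic quality make convex consensus nearly as cheap, in bits, as announcing its solution. The guarantee is global and allows nonsmooth costs.

Three limitations remain. The weights in Lemma 3 come from a minimax argument, and we give no efficient way to compute them. Our bound on the number of sequential tree sweeps is $\widetilde O(\kappa p)$. Finally, the dependence on $\kappa$ is linear, whereas acceleration achieves $\sqrt\kappa$ when one fixed preconditioner works everywhere. We do not know the optimal exponent when the preconditioner varies.

## Appendix A: Synopsis

Lemmas 1 and 2 are proved in Appendix B. Lemmas 3, 4 and 5 are proved in Appendices C, D and E. Appendix F proves Theorem 1, and Appendix G proves the corollaries. Except in the proof of Corollary 2, we use the normalization $L=R=1$.

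## Appendix B: Proof of the Comparison Inequalities

**Proof of Lemma 1.** Let $\Sigma,\Sigma'$ be the covariances of $\xi,\xi'$. If $S\preceq H\preceq\kappa S$ as in Definition 1, then

$$\operatorname{tr}(H\Sigma')\le\kappa\sum_as_a\,a^{\mathsf T}\Sigma'a\le\sum_as_a\,a^{\mathsf T}\Sigma a\le\operatorname{tr}(H\Sigma).$$

Take $\xi,\xi'$ independent and put $\xi_t=\sqrt t\,\xi+\sqrt{1-t}\,\xi'$. Gaussian integration by parts gives, for $0<t<1$,

$$\frac{d}{dt}\mathbb EF(\xi_t)=\frac12\,\mathbb E\operatorname{tr}\big(\nabla^2F(\xi_t)(\Sigma-\Sigma')\big)\ge0 .$$

Integrating over $t$ proves the lemma. ∎

**Proof of Lemma 2.** Let $x_j,x_j'$, for $1\le j\le J$, be independent copies of $x$. Define

$$\omega_j=\frac1{jH_J},\qquad v_j=\frac{x_j-x_j'}2,\qquad z=\sum_j\omega_j\frac{x_j+x_j'}2 .$$

Then $\sum_j\omega_j=1$, $\|v_j\|\le1$, $z\in X$ and $\mathbb Ez=\bar x$. Take independent standard normal variables $\gamma_j$ and an independent vector $\Xi\sim\mathcal N(0,I)$. Set

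$$\xi=\frac1s\sum_j\omega_j\gamma_jv_j+4\sqrt\kappa\,\tau\,\Xi .$$

Given the samples, $\xi$ is a centered Gaussian vector. Call its covariance $\Sigma$. We bound $\mathbb ED_i(z+\xi)$ from both sides.

**Claim:** With probability at least $1-\tau$ over the samples, $\frac\pi2\kappa\langle a,d\rangle^2\le a^{\mathsf T}\Sigma a$ for all $a\in\mathcal A$.

*Proof.* Fix $a$ and let $V_j=|\langle a,v_j\rangle|\in[0,1]$. Let $q=\max_{0\le t\le1}t\,\mathbb P(V_1\ge t)$. The maximum exists by upper semicontinuity. Jensen's inequality and integration of the tail give

$$\mathbb E|\langle a,x-\bar x\rangle|\le2\,\mathbb EV_1\le2\int_0^1\min(1,q/t)\,dt\le2\max(q,\tau)\ln(\mathrm e/\tau).$$

By the hypothesis on $d$ and the definition of $\eta$,

$$|\langle a,d\rangle|\le\frac{\max(q,\tau)}{8\sqrt{\kappa b}\,sH_J}+2\tau. \tag{6}$$

If $q\le\tau$, then $|\langle a,d\rangle|\le3\tau$. The desired inequality follows from $a^{\mathsf T}\Sigma a\ge16\kappa\tau^2$.

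Suppose $q>\tau$, and let $t$ attain the maximum. Put $j_0=\lceil bt/q\rceil$, so that $j_0\le J$ and $j_0\le2bt/q$. The number of indices $j\le j_0$ with $V_j\ge t$ is binomial with mean at least $b$. By the Chernoff bound, it is at least $b/2$ except with probability $\mathrm e^{-b/8}\le\tau/|\mathcal A|$. When this happens,

$$a^{\mathsf T}\Sigma a\ge\frac b2\cdot\frac{t^2}{s^2j_0^2H_J^2}+16\kappa\tau^2\ge\frac{q^2}{8bs^2H_J^2}+16\kappa\tau^2 .$$

On the other hand, (6) gives

$$\frac\pi2\kappa\langle a,d\rangle^2\le\frac{\pi q^2}{64\,bs^2H_J^2}+4\pi\kappa\tau^2,$$

which is smaller. A union bound over $a$ proves the claim. ∎

*Lower bound.* Fix samples for which the claim holds. Apply Lemma 1 to $D_i(z+\cdot)$ with $\xi'=\sqrt{\pi/2}\,\gamma_0d$, where $\gamma_0$ is standard normal. Then apply Jensen's inequality conditionally on the sign of $\gamma_0$, using $\mathbb E|\gamma_0|=\sqrt{2/\pi}$. This yields

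$$\mathbb E\big[D_i(z+\xi)\mid\text{samples}\big]\ge\tfrac12\big(D_i(z+d)+D_i(z-d)\big).$$

For the remaining samples, the left side is at least $D_i(z)$. The right side is at most $D_i(z)+10$, by (3). Averaging over the samples and using $\mathbb Ez=\bar x$, we get

$$\mathbb ED_i(z+\xi)\ge\tfrac12\big(D_i(\bar x+d)+D_i(\bar x-d)\big)-10\tau. \tag{7}$$

*Upper bound.* Let $\tilde\gamma_j$ be $\gamma_j$ clipped to $[-s,s]$, and set

$$z^\circ=z+\frac1s\sum_j\omega_j\tilde\gamma_jv_j=\sum_j\omega_j\Big(\frac{1+\tilde\gamma_j/s}2\,x_j+\frac{1-\tilde\gamma_j/s}2\,x_j'\Big).$$

This is a convex combination whose coefficients are independent of the samples. Hence $z^\circ\in X$ and $\mathbb ED_i(z^\circ)\le\mathbb ED_i(x)$.

We have $\mathbb E(\gamma_j-\tilde\gamma_j)^2\le\mathrm e^{-s^2/2}=\tau^2$ and $s\ge1$. The remainder $Y=z+\xi-z^\circ$ therefore satisfies

$$(\mathbb E\|Y\|^2)^{1/2}\le\tau+4\tau\sqrt{\kappa p}\le\zeta/20 .$$

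By (3), $D_i(z^\circ+Y)-D_i(z^\circ)\le(3+\|Y\|)\|Y\|$. Thus

$$\mathbb ED_i(z+\xi)\le\mathbb ED_i(x)+\zeta/5 .$$

Combining this with (7) and $10\tau\le\zeta/10$ proves the lemma. ∎

## Appendix C: Proof of the Global Lower Bounds

**Proof of Lemma 3.** Write $\psi(t)=t+\eta|t|$. For a probability measure $\nu$ on $X$ and weights $w\ge0$ with $\sum_aw_a\le W$, consider

$$D_i(m)+\sum_aw_a\,\mathbb E_\nu\psi(\langle a,x-m\rangle)-2\,\mathbb E_\nu D_i(x)-\zeta .$$

This expression is continuous and affine in each of $w$ and $\nu$. Both range over compact convex sets, with the weak topology on measures. By the minimax theorem, it suffices to find, for each $\nu$, weights that make it nonpositive. There are two cases.

1. Some $a$ satisfies $\mathbb E_\nu\psi(\langle a,x-m\rangle)\le-\tau$. Put weight $W$ on that $a$. The expression is nonpositive because $D_i(m)\le4=W\tau$ and $D_i\ge0$.

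2. No such $a$ exists. Let $\bar x$ be the mean of $\nu$ and put $d=\bar x-m$, so $\|d\|\le2$. Using both $a$ and $-a$, we obtain
$$|\langle a,d\rangle|\le\eta\,\mathbb E_\nu|\langle a,x-m\rangle|+\tau\le\eta\,\mathbb E_\nu|\langle a,x-\bar x\rangle|+\eta|\langle a,d\rangle|+\tau .$$
Since $\eta\le1/2$, Lemma 2 applies. As $D_i(\bar x+d)\ge0$, it gives $D_i(m)\le2\,\mathbb E_\nu D_i(x)+\zeta$. So $w=0$ works. ∎

## Appendix D: Proof of the Potential Bound

We use the following consequence of Borell's lemma [20, Section 2.4]. There is a universal constant $C_0\ge1$ such that every log-concave random vector $x$, every vector $a$ and every integer $l\ge1$ satisfy

$$(\mathbb E|\langle a,x\rangle|^l)^{1/l}\le C_0\,l\;\mathbb E|\langle a,x\rangle| .$$

Set $c_0=1/(16\mathrm e^2C_0^2)$.

**Proof of Lemma 4.** Each $\Phi_t$ is convex, so $\mu_t$ is log-concave. Under $\mu_t$, the variable $Y=\varphi_{t,a}(x)/\beta$ has mean $\eta'$. Applying the moment bound to $x-m_t$ gives $(\mathbb E|Y|^l)^{1/l}\le2C_0l$. Since $l^l/l!\le\mathrm e^l$,

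$$\mathbb E_{\mu_t}\mathrm e^{-\varphi_{t,a}}\le1-\beta\eta'+\sum_{l\ge2}(2\mathrm eC_0\beta)^l\le1-\frac{\beta\eta'}2\le\mathrm e^{-2\theta}. \tag{8}$$

Let $Z_t$ be the average of $\mathrm e^{-\Phi_t}$ over $X$, so $Z_0=1$. Let $T_t$ be the number of announcements at step $t$. Since $\|\hat g\|\le5n$, the term $\alpha\langle\hat g,x-m_t\rangle$ has absolute value at most $10n\alpha\le\theta$ on $X$. It has mean zero under $\mu_t$. We distinguish three cases.

1. If $T_t=0$, Hoeffding's lemma gives $\ln(Z_{t+1}/Z_t)\le50n^2\alpha^2$.
2. If $T_t=1$, then (8) gives $\ln(Z_{t+1}/Z_t)\le-\theta$.
3. If $T_t\ge2$, the bound $|\varphi_{t,a}|\le3/\sigma_0$ on $X$ gives $\ln(Z_{t+1}/Z_t)\le\theta+3T_t/\sigma_0$.

In every case,

$$\ln(Z_{t+1}/Z_t)+\theta T_t\le50n^2\alpha^2+\frac5{\sigma_0}T_t(T_t-1).$$

Given the earlier steps, the agents announce independently, so $\mathbb E\,T_t(T_t-1)\le(3\alpha nW/\beta)^2$. The right side thus has expectation at most $B\alpha^2$. Summing over $t$ gives

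$$\mathbb E\ln Z_N+\theta\,\mathbb ET\le BA\alpha\le1. \tag{9}$$

The function $\Phi_N$ is $M$-Lipschitz with $M=5nA+2nN/\sigma_0$. The set $x^\star+(X-x^\star)/(2M)$ lies in $X$ and has relative volume $(2M)^{-p}$. On this set, $\Phi_N\le\Phi_N(x^\star)+1$. Consequently,

$$\ln Z_N\ge-\Phi_N(x^\star)-1-p\ln(2M).$$

Substituting into (9) proves the lemma. ∎

## Appendix E: Proof of the Gap Contraction

**Proof of Lemma 5.** Let $y_{i,t}=\sum_aw_{i,t,a}\,a$ and $y_t=\sum_iy_{i,t}$. Define

$$\Delta=\frac1N\sum_t\big(F(m_t)-F^\star\big),\qquad U=\frac1N\sum_t\langle\nabla\ell+y_t,\,x^\star-m_t\rangle,$$

$$V=\frac1N\sum_{t,i,a}w_{i,t,a}\,|\langle a,x^\star-m_t\rangle| .$$

Both $\Delta$ and $V$ are nonnegative. Since $D(m_t)=F(m_t)-F^\star+G+\langle\nabla\ell,x^\star-m_t\rangle$, we have

$$\frac1N\sum_t\big(D(m_t)+\langle y_t,x^\star-m_t\rangle\big)=\Delta+G+U. \tag{10}$$

*Objective value and announcements.* Evaluate (4) at $x^\star$, sum over agents and average over steps. By (10),

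$$\Delta+U+4\eta'V\le G+n\zeta. \tag{11}$$

The announcement probabilities cancel the factors $\beta/\sigma_{t,a}$ in $\varphi_{t,a}$. Given the earlier steps, the expected value of $\Phi_{t+1}(x^\star)-\Phi_t(x^\star)$ is therefore

$$\alpha\Big(\langle\hat g+y_t,x^\star-m_t\rangle+\eta'\sum_{i,a}w_{i,t,a}\big(|\langle a,x^\star-m_t\rangle|+\sigma_0\big)\Big).$$

Here it matters that $x^\star$ does not depend on the coins. Using $\|\hat g-\nabla\ell\|\le\zeta$ and $nW\sigma_0=\zeta$, we obtain $\mathbb E\Phi_N(x^\star)\le A(\mathbb EU+\eta'\mathbb EV+3\zeta)$. Lemma 4 now gives

$$\mathbb EU+\eta'\,\mathbb EV\ge\frac{\theta\,\mathbb ET-P}A-3\zeta. \tag{12}$$

Subtracting (12) from the expectation of (11) yields

$$\mathbb E\Delta+3\eta'\,\mathbb EV+\frac\theta A\,\mathbb ET\le G+r. \tag{13}$$

All three terms on the left are nonnegative, and $F(\hat x)-F^\star\le\Delta$ by convexity. This proves the second and third assertions.

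*New anchors.* Dropping the absolute values in (4) shows that the affine function

$$\tilde\ell_i(x)=\ell_i(x)+\frac1{2N}\sum_t\big(D_i(m_t)+\langle y_{i,t},x-m_t\rangle-\zeta\big)$$

is at most $F_i$ on $X$. Its gradient is $\lambda_i$.

Let $u_i^+$ be the new anchor and $\ell_i^+$ the new tangent. The optimality condition for $u_i^+$ is $\langle\nabla F_i(u_i^+)-\lambda_i,x-u_i^+\rangle\ge0$ for $x\in X$. Hence, on $X$,

$$\ell_i^+(x)\ge F_i(u_i^+)+\langle\lambda_i,x-u_i^+\rangle\ge\tilde\ell_i(x).$$

Summing at $x^\star$ and using (10), we get

$$G^+\le\tfrac12(G-\Delta-U+n\zeta).$$

By (12) and (13), $-\mathbb EU+n\zeta\le\eta'\mathbb EV+r\le\frac13(G+r)+r$. Therefore $\mathbb EG^+\le\frac23(G+r)$. ∎

## Appendix F: Proof of the Communication Bound

**Proof of Theorem 1.** Run phases $j=0,\dots,K-1$ with weights

$$A_j=\frac{p\Lambda}n\Big(\frac43\Big)^j .$$

The parameter definitions give $K,\ln(1/\tau),H_J=O(\Lambda)$ and $b=O(h)$. It follows that

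$$1/\theta=O(\eta^{-2})=O(\kappa h\Lambda^5).$$

In every phase, $\ln N=O(\Lambda)$ and $P=O(p\Lambda)$. Also $\Lambda=O(h)$.

*Convergence.* For $j<K$ we have $\zeta\le(3/4)^j$. The error term of Lemma 5 therefore satisfies $r_j\le Cn(3/4)^j$ for a constant $C\ge1$. The dependence of $C$ on the constant $c$ in $\zeta$ is only $O(\ln(\mathrm e/c))$.

The initial gap is at most $4n$, by (3). Since $\frac23(8+1)=8\cdot\frac34$, Lemma 5 and induction give

$$\mathbb EG_j\le8Cn(3/4)^j\qquad(0\le j\le K).$$

In particular, $\mathbb EG_K\le8Cn\zeta$. The point $\hat x$ returned by the last phase satisfies $\mathbb EF(\hat x)-F^\star\le12Cn\zeta$.

*Communication.* By Lemma 5, phase $j$ has at most

$$\frac{A_j\cdot9Cn(3/4)^j}\theta=O(\kappa ph\Lambda^6)$$

announcements in expectation. By (5), each costs $O(h)$ bits per link. For Step 1, each agent rounds its gradient to a common grid with Euclidean error at most $\zeta/n$. Summing and broadcasting these vectors costs $O(p\Lambda)$ bits per link. The $K$ phases together use $O(\kappa ph^2\Lambda^7)$ expected bits per link.

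*Certification.* Let $\ell$ and $D$ refer to the final anchors, and put

$$Q=F(\hat x)-\min_X\ell .$$

Since $\ell\le F$, we always have $Q\ge F(\hat x)-F^\star\ge0$.

The function $D$ is nonnegative on $\mathbb R^p$ and has an $n\Gamma_\rho$-Lipschitz gradient. Hence $\|\nabla D(x^\star)\|^2\le2n\Gamma_\rho G_K$. By the optimality of $x^\star$, every $x\in X$ satisfies

$$\ell(x)=F^\star-G_K+\langle\nabla F(x^\star)-\nabla D(x^\star),x-x^\star\rangle\ge F^\star-G_K-2\sqrt{2n\Gamma_\rho G_K}.$$

Therefore

$$\mathbb EQ\le20Cn\zeta+8n\sqrt{C\Gamma_\rho\zeta}\le\big(20Cc+8\sqrt{Cc}\big)\epsilon .$$

As $Cc\to0$ when $c\to0$, we can fix a universal $c$ for which $\mathbb EQ\le\epsilon/8$.

The agents sum rounded values of $F_i(\hat x)$ and rounded coefficients of $\ell_i$. With $O(p\Lambda)$ further bits per link, they obtain a common estimate of $Q$ within $\epsilon/8$. They accept if the estimate is at most $3\epsilon/8$. Otherwise they restart with fresh coins.

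By Markov's inequality, $Q\le\epsilon/4$ with probability at least $1/2$, and then they accept. Restarts thus at most double the expected cost. Whenever they accept, $Q\le\epsilon/2$. Since $|F-f|\le4n\rho=\epsilon/4$ on $X$, the output satisfies (1).

For $\mathcal A_{\rm SDD}$, both $h$ and $\Lambda$ are $O(\Lambda_0)$. This gives the last assertion. ∎

## Appendix G: Reductions to Theorem 1

**Proof of Corollary 1.** Define $F_i$ as in Section 3.1 and let $\tilde f_i=F_i+\frac\rho2\|x\|^2$. These functions satisfy the first condition of Assumption 1 with $L=3$. Their sum differs from $f$ by at most $9\epsilon/32$ on $X$, so it suffices to minimize it to accuracy $\epsilon/4$.

Put $\vartheta=\sqrt{\rho/(p\Gamma_\rho)}$. Let $\mathcal A$ be a symmetric $\vartheta$-net of the $k$-sparse unit vectors that contains the coordinate vectors. We can take $\ln|\mathcal A|=O(k\Lambda_0)$.

Let $H=\nabla^2F_i(x)$. By hypothesis, $S\preceq H\preceq\kappa S$ for some $S=\sum_vs_vvv^{\mathsf T}$, with $s_v\ge0$ and $k$-sparse unit vectors $v$. In particular, $\sum_vs_v=\operatorname{tr}S\le p\Gamma_\rho$.

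Replace each $v$ by a nearest $a\in\mathcal A$, and call the resulting matrix $S'$. The inequality $vv^{\mathsf T}\preceq2aa^{\mathsf T}+2\vartheta^2I$ and its counterpart with $a$ and $v$ exchanged give

$$S\preceq2S'+2\rho I,\qquad S'\preceq2S+2\rho I .$$

With $S''=(S'+\rho I)/3$, it follows that $S''\preceq H+\rho I\preceq9\kappa S''$. Thus every Hessian of $\tilde f_i$ lies in $\mathcal K(\mathcal A,9\kappa)$. Theorem 1 applies with $h=O(k\Lambda_0)$ and $\Lambda=O(\Lambda_0)$. ∎

**Proof of Corollary 2.** The minimizer over $y_i$ is unique. By the implicit function theorem, it is a $C^1$ function of $x$. Hence $f_i\in C^2$, and its Hessian is the Schur complement $\operatorname{Sc}(H)$ of $H=\nabla^2g_i$ at the minimizer.

The formula

$$v^{\mathsf T}\operatorname{Sc}(H)\,v=\min_y\,(v,y)^{\mathsf T}H\,(v,y)$$

shows that $\operatorname{Sc}(H)\preceq\Gamma I$. This gives the first condition of Assumption 1. It also shows that $S\preceq H\preceq\kappa S$ implies

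$$\operatorname{Sc}(S)\preceq\operatorname{Sc}(H)\preceq\kappa\operatorname{Sc}(S).$$

It remains to recall why $\operatorname{Sc}(S)$ is SDD. All pivots are positive because $S_{yy}\succeq H_{yy}/\kappa\succ0$. Eliminating one index, labelled $0$, gives $S'_{jl}=S_{jl}-S_{j0}S_{0l}/S_{00}$, and

$$S'_{jj}-\sum_{l\ne j,0}|S'_{jl}|\ge|S_{j0}|\Big(1-\frac{\sum_{l\ne0}|S_{0l}|}{S_{00}}\Big)\ge0 .$$

Repeating this for every interior index shows that $\operatorname{Sc}(S)$ is SDD. Theorem 1 now applies with $\mathcal A_{\rm SDD}$. ∎
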